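# Optimal Convergence of Greedy Oriented Progression via Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy Oriented Progression (GOP), due to Li, Chen and Wu, moves toward the point where the stochastic descent ray leaves the feasible region. Assuming that the updates are aligned with a minimizer, they prove local convergence with probability $1-\varepsilon$ and a mean squared error of $O(1/n)$. We keep the GOP update and choose its weight by backtracking. Under the same assumption, the iterates then converge with probability one from a fixed ball, at a geometric rate whose exponent is optimal up to a constant. We also remove that assumption, which fails under Gaussian noise. With only local radial alignment and finite variance, the method attains the minimax sample complexity for every growth profile of the gradient, without knowing the profile and without logarithmic loss. A fixed finite set of starting points then gives almost sure convergence to a global minimizer.

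## 1. Introduction

A stochastic method for a non-convex objective must find the right basin and then locate the minimizer inside it. Li, Chen and Wu (2026), hereafter LCW, proposed GOP for both tasks, building on Chen et al. (2026). At step $n$, GOP follows the negative mini-batch gradient to the boundary and averages that boundary point into the iterate with weight $1/(n+1)$.

The main results of LCW are their Theorems 3.9 and 3.10. Suppose GOP starts within $O(\sqrt\varepsilon)$ of a local minimizer, at an index of order $1/\varepsilon$. Then it converges with probability $1-\varepsilon$, with mean squared error $O(1/n)$. As the set of starting points grows, some run reaches a global minimizer.

These results assume that the mean *update* points toward the minimizer with a strength that does not vanish there. This excludes most noise distributions, and the theorems are false without it. Moreover, the weights $1/(n+1)$ force steps of order $1/n$, which caps the attainable rate.

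We overcome both limits by running GOP in epochs of bounded length, each with its own search radius.

*Narrowing:* If an epoch stays near its starting point and sees clear gradients, the radius is halved.

*Widening:* Otherwise the epoch is discarded and the radius is doubled.

A single formula ties the batch size to the radius and the epoch count. We call the method Backtracking GOP.

### 1.1. Contributions

- **Geometric Rate under the Same Assumption:** The success probability rises from $1-\varepsilon$ to $1$, and the starting ball no longer depends on $\varepsilon$. The mean squared error falls from $O(1/n)$ to $e^{-\Omega(\eta^2n)}$, where $\eta$ is the normalized alignment constant (Theorem 3.8).
- **Removal of the Assumption:** Under radial alignment and finite variance, convergence is still almost sure. The sample cost is an explicit integral of the noise-to-signal ratio over scales (Theorem 3.9).
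- **Matching Lower Bounds:** No method improves the order of the exponent in the first result, or the integral in the second (Theorem 3.10). No deterministic batch schedule lets the original weights reach either rate (see Proposition 3.5 and the comment before it).
- **Global Convergence:** A fixed finite set of starting points suffices, and the successful run is identified from gradients alone (Corollary 3.11).

### 1.2. Related Literature

**Non-vanishing Drift.** Law, Walton and Yang (2022) extend the drift argument of Hajek (1982) to stochastic approximation and obtain errors of the order of the step size. Our Proposition 3.4 is a localized application of that argument and serves as a baseline. Davis et al. (2019) and Law et al. obtain nearly geometric rates on sharp problems by step decay. Their stage lengths are set in advance and grow with the accuracy sought. Our epochs have bounded length, and one run serves every accuracy with probability one. The bias of normalized stochastic gradients is well known (Cutkosky & Mehta, 2020).

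**Adaptation to Unknown Growth.** Juditsky and Nesterov (2014) adapt to uniform convexity up to logarithms. Zhu et al. (2016) adapt to the local modulus of a univariate convex function, also up to logarithms, and suggest backtracking as a way to remove them. For univariate root finding with $|f(x)|\gtrsim|x-\theta^*|^p$ and sub-Gaussian noise, Yu, Banerjee and Ritov (2026) obtain error $(\log^3N/N)^{1/(2p)}$ from $N$ samples. They remove the logarithm when the slope at the root is positive. Theorem 3.9 covers non-convex objectives in any dimension, arbitrary profiles and finite variance.

**Sources of the Techniques.** Backtracking against noise comes from noisy binary search (Feige et al., 1994; Karp & Kleinberg, 2007). Vakili et al. (2019) use it for univariate convex optimization. Viewing a radius as a biased random walk is standard for stochastic trust regions (Blanchet et al., 2019). Our gradient test is a norm test in the sense of Byrd et al. (2012). The lower bounds use the information method of Raginsky and Rakhlin (2011).

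## 2. Preliminaries

### 2.1. Problem Setting

We minimize a continuously differentiable function $G(\theta)=E[g(\theta,X)]$ over a compact convex set $\Gamma\subset\mathbb R^d$ of diameter $L$. The samples $X$ are i.i.d., and each is used for one gradient evaluation. We write $\hat g_B(\theta)$ for the average of $\nabla g(\theta,X)$ over $B$ fresh samples.

Throughout, $\theta^*$ is a local minimizer, and the ball $\mathcal B(\theta^*,\delta)\subset\Gamma$ has distance $\ell>0$ from $\partial\Gamma$.

### 2.2. Notation

Norms are Euclidean, balls are closed, and $I\{A\}$ is the indicator of $A$. Unless stated otherwise, $C$ is an absolute constant.

Let $Z(\theta,v)$ be the last point of $\Gamma$ on the ray $\{\theta-tv:t\ge0\}$. If $v=0$, a fixed unit vector is used instead. The GOP update with weight $\alpha$ is
$$\Psi_\alpha(\theta,v)=\theta+\alpha\,(Z(\theta,v)-\theta).$$
The *original schedule* is $\theta_n=\Psi_{1/(n+1)}(\theta_{n-1},\hat g_B(\theta_{n-1}))$.

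## 3. Theory and Algorithms

### 3.1. Backtracking GOP Algorithm

---

**Algorithm 1** Backtracking GOP

**Input:** $x_0\in\Gamma$, $R\in(0,L]$, $\eta\in(0,1]$, and either a batch size $B$ or a noise bound $\sigma>0$.

Set $M=\lceil2^{19}\eta^{-2}\rceil$, $\beta=16/(\eta M)$, $r_k=R2^{-k}$ and $k_0=0$. There are two modes.

- *Fixed mode:* $\tau=0$ and $B_t=B$.
- *Adaptive mode:* $\tau=2^9\sigma\sqrt M/\eta$ and $B_t=\max\{1,2^{t-2k_t}\}$.

For each epoch $t=0,1,2,\dots$:

1. Set $y=x_t$ and $\alpha=\beta r_{k_t}/L$.
2. Repeat $M$ times:
   - Draw $v=\hat g_{B_t}(y)$.
   - If $\|v\|<\tau/\sqrt{B_t}$, replace $v$ by $\hat g_{B_t}(\Psi_\alpha(y,v))$. If the new $v$ is also below this threshold, abort the epoch.
   - Update $y\leftarrow\Psi_\alpha(y,v)$. If $\|y-x_t\|>3r_{k_t}$, abort the epoch.
3. If the epoch was completed, let $x_{t+1}$ be the projection of $y$ onto $\mathcal B(x_0,R/2)$ and set $k_{t+1}=k_t+1$.
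4. If it was aborted, set $x_{t+1}=x_t$ and $k_{t+1}=\max\{k_t-1,0\}$.

---

The projection lies on the segment from $x_0$ to $y$, so it stays in $\Gamma$. The second draw distinguishes a batch that is too small from an iterate that happens to be very close to $\theta^*$.

### 3.2. Analysis on the Updating Mechanism

We work either under the first assumption below or under the other two.

**Assumption 3.1** (Updating Alignment). For a given batch size $B$ and all $\theta\in\mathcal B(\theta^*,\delta)$,
$$E\langle\theta^*-\theta,\;Z(\theta,\hat g_B(\theta))-\theta\rangle\ge\eta L\|\theta-\theta^*\|.$$

**Assumption 3.2** (Radial Alignment). For some $c\in(0,1]$ with $c\ell/L\ge\eta$, and all $\theta\in\mathcal B(\theta^*,\delta)$,
$$\langle\theta-\theta^*,\nabla G(\theta)\rangle\ge c\|\theta-\theta^*\|\|\nabla G(\theta)\|.$$

**Assumption 3.3** (Finite Variance). On $\Gamma$, $E\nabla g(\theta,X)=\nabla G(\theta)$ and $E\|\nabla g(\theta,X)-\nabla G(\theta)\|^2\le\sigma^2$.

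Assumption 3.1 is Assumption 3.8 of LCW, with their $c'=\eta L$. Assumption 3.2 is their Local Radial Alignment condition. Assumption 3.3 replaces their higher-moment and Hölder conditions.

Assumption 3.1 fails whenever $\nabla g(\cdot,X)$ is continuous and $\hat g_B(\theta^*)\neq0$ almost surely. In that case the mean displacement is continuous at $\theta^*$, so it cannot point inward with fixed strength from two opposite sides.

Under Assumptions 3.2 and 3.3, the difficulty of the problem is described by
$$\gamma(s)=\inf_{s\le\|\theta-\theta^*\|\le\delta}\|\nabla G(\theta)\|,\qquad b(s)=\max\Big\{1,\frac{\sigma^2}{\gamma(s)^2}\Big\},\qquad T(\rho)=\int_\rho^\delta b(s)\,\frac{ds}{s}.$$
Thus $b(s)$ is the batch size needed to detect the gradient at distance $s$.

We first determine what the original schedule can do.

**Proposition 3.4.** *Let $0<r\le\min\{\delta,\eta L/8\}$. Suppose that either*

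- *Assumption 3.1 holds and $\rho=0$, or*
- *Assumptions 3.2 and 3.3 hold, $0<\rho\le r/4$ and $B\ge128\eta^{-3}b(\rho)$.*

*Run the original schedule from $\theta_m\in\mathcal B(\theta^*,r/2)$, and let $\Omega$ be the event that it never leaves $\mathcal B(\theta^*,r)$. Then, for some $C_1=C_1(\eta,L,r)$ and all $n\ge3m+2$,*
$$P(\Omega^c)\le C_1e^{-m/C_1},\qquad E[\|\theta_n-\theta^*\|^2I\{\Omega\}]\le2\rho^2+C_1n^{-2}.$$

The term $n^{-2}$ cannot be improved, because consecutive iterates are at least $\ell/(n+1)$ apart. The noise floor is also real.

**Proposition 3.5.** *Let $\Gamma=[-1,3]$, $g(\theta,X)=(\theta-X)^2/2$ and $X\sim\mathcal N(0,1)$, so that $\theta^*=0$. Run the original schedule from any point and index, with deterministic batch sizes $B_n$. Let $N_n$ be the number of samples used through step $n$. Then*
$$\limsup_{n\to\infty}N_n^{1/3}E|\theta_n|>0.$$
*If $B_n$ is constant, then $P(\theta_n\to0)=0$.*

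We now turn to Algorithm 1. In the next two lemmas, $R\le\delta/5$ and $\|x_0-\theta^*\|\le R/2$. Assumption 3.1 holds in fixed mode, and Assumptions 3.2 and 3.3 hold in adaptive mode.

Let $\mathcal F_t$ be the history before epoch $t$. Put $\kappa=2^{-13}$, $s_k=\beta\eta r_k/2$, and
$$b_k=1\ \text{ (fixed mode)},\qquad b_k=\max\{1,4\tau^2/\gamma(s_k)^2\}\ \text{ (adaptive mode)}.$$
For $0\le j\le k_t$, call epoch $t$ *$j$-reliable* if both of the following hold.

- **(R1)** If the epoch is completed, then $\|x_{t+1}-\theta^*\|\le r_{j+1}$.
- **(R2)** If $j=k_t$, $\|x_t-\theta^*\|\le r_j$ and $B_t\ge b_j$, then the epoch is completed.

**Lemma 3.6.** *Every $x_t$ lies in $\mathcal B(\theta^*,R)$, and all points visited in epoch $t$ lie in $\mathcal B(x_t,4r_{k_t})$. For $j\le k_t$, the probability given $\mathcal F_t$ that epoch $t$ is not $j$-reliable is at most $\kappa$. In adaptive mode it is also at most $\kappa b_j/B_t$.*

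Define $t_k=2k+\lceil\log_2b_k\rceil$ and $f(t)=\max\{k:t_k\le t\}$, with $f(t)=-1$ if there is no such $k$. From epoch $t_k$ on, the batch used at level $k$ is large enough. The next lemma shows that the algorithm keeps pace with the unknown function $f$.

**Lemma 3.7.** *Let $j_t$ be the largest $j\le k_t$ with $\|x_t-\theta^*\|\le r_j$, and let $V_t=2j_t-k_t$. Then $E[4^{-V_t}]\le16\cdot4^{-f(t)}$.*

### 3.3. Theoretical Results on Convergence

Our first theorem uses the hypothesis of LCW.

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, $R\le\delta/5$ and $\|x_0-\theta^*\|\le R/2$. Let $\theta_n$ be the result of the $n$-th update of Algorithm 1 in fixed mode. Then the iterates never leave $\mathcal B(\theta^*,5R)$, they converge to $\theta^*$ almost surely, and*
$$E\Big[\sup_{i\ge n}\|\theta_i-\theta^*\|^2\Big]\le3200\,R^2\,2^{-n/M},\qquad M=\lceil2^{19}\eta^{-2}\rceil.$$

The second theorem dispenses with that hypothesis. Let $N(\rho)$ be the number of samples drawn before the first epoch from which all visited points remain in $\mathcal B(\theta^*,\rho)$ forever.

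**Theorem 3.9.** *Suppose that Assumptions 3.2 and 3.3 hold, $R\le\delta/5$ and $\|x_0-\theta^*\|\le R/2$. In adaptive mode, Algorithm 1 never leaves $\mathcal B(\theta^*,5R)$. For $0<\rho\le R$, put $T_\rho=\eta^{-6}\,T(2^{-22}\eta^2\rho)$. Whenever $T_\rho<\infty$:*

*(a) For every $\varepsilon\in(0,1)$, $P\big(N(\rho)\le C\varepsilon^{-2}T_\rho\big)\ge1-\varepsilon$.*

*(b) There is a deterministic epoch from which on $E\|x_t-\theta^*\|^2\le\rho^2$. The expected number of samples drawn before it is at most $CT_\rho$.*

*In particular, if $\theta^*$ is the only critical point in $\mathcal B(\theta^*,\delta)$, the iterates converge to $\theta^*$ almost surely.*

The algorithm uses none of $\rho$, $\varepsilon$ and $\gamma$. We next show that both rates are optimal.

**Theorem 3.10.** *Let $\Gamma=\mathcal B(0,2)$. Consider any adaptive, possibly randomized, method that returns $\hat\theta$ after $N\ge1$ stochastic gradients.*

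*(a) Fix $d\ge1$, $\sigma>0$, a nonincreasing $\bar b:(0,1]\to[1,\infty)$, $\rho\in(0,1/2]$ and an arbitrarily small $\rho_0>0$. Consider the smooth problems with $\|\theta^*\|\le1/10$ that satisfy Assumptions 3.2 and 3.3 with $c=1/2$, $\delta=1$, $\eta=1/9$, and have $b\le\bar b$ on $[\rho_0,1]$. If $P(\|\hat\theta-\theta^*\|\le2^{-12}\rho)\ge3/4$ on all of them, then*
$$N\ge\frac1{45}\int_\rho^1\bar b(s)\,\frac{ds}s.$$

*(b) Let $d=1$ and $\eta\le1/6$. There is a smooth problem satisfying Assumption 3.1 with $B=1$, $\delta=\eta$ and $|\theta^*|\le\delta/10$ on which*
$$E|\hat\theta-\theta^*|^2\ge\eta^2(2N)^{-C}e^{-C\eta^2N}.$$

Theorems 3.9 and 3.8 apply to these two classes with $x_0=0$ and $R=\delta/5$. In (a), the upper and lower bounds differ only by absolute constants in the sample size and the accuracy, for every profile and dimension. In (b), both exponents have order $\eta^2N$.

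For global optimization, fix a finite set $\mathcal X\subset\Gamma$ and a point $z_0\in\mathcal X$. Start Algorithm 1 at $z_0$, which is the first *incumbent*. Round $j=1,2,\dots$ has three steps.

1. For each $z\in\mathcal X$, draw $\langle\nabla g(z_0+\omega(z-z_0),X),z-z_0\rangle$ with fresh $X$ and $\omega\sim\mathrm{Unif}[0,1]$. Let $\hat G_j(z)$ be the mean of the $j$ draws so far.
2. If the incumbent's value exceeds $\min\hat G_j$ by more than $j^{-1/3}$, make a minimizer of $\hat G_j$ the incumbent and restart Algorithm 1 there.
3. Give the current run $|\mathcal X|$ further samples.

**Corollary 3.11.** *Let Assumption 3.3 hold and $R\le\delta/5$. In fixed mode, suppose that every global minimizer satisfies Assumption 3.1 with the same $B,\delta,\eta$. In adaptive mode, suppose that each satisfies Assumption 3.2 with the same $\delta,\eta$ and is the only critical point in its ball.*

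*If $\mathcal X$ is a sufficiently fine net of $\Gamma$, then almost surely there are finitely many restarts and the iterates converge to a global minimizer. The last run obeys Theorem 3.8 or 3.9. Its total cost for accuracy $\rho$, including the screening and all earlier runs, is at most $2N(\rho)+W$. Here $W$ is almost surely finite and does not depend on $\rho$.*

## 4. Examples

We report no simulations, and instead evaluate Theorem 3.9 on several profiles. The same algorithm yields each row, at any fixed confidence level.

| Lower bound on $\gamma(s)$ near $0$ | Bound on $T(\rho)$ | Error after $N$ samples |
|---|---|---|
| $s$ | $O(\rho^{-2})$ | $O(N^{-1/2})$ |
| $s^p$, $p>0$ | $O(\rho^{-2p})$ | $O(N^{-1/(2p)})$ |
| $1/\log(1/s)$ | $O(\log^3(1/\rho))$ | $\exp(-\Omega(N^{1/3}))$ |
| $e^{-1/s}$ | $O(e^{2/\rho})$ | $O(1/\log N)$ |

The first row contains the problem of Proposition 3.5, where the original schedule is limited to $N^{-1/3}$.

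It also contains the noisy Rastrigin experiment of LCW. There, $\partial_iG(\theta)/\theta_i\in[253,397]$ for $0<|\theta_i|\le1/4$. So Assumption 3.2 holds at the origin with $c=0.6$ and $\delta=1/4$, and $\gamma(s)\ge253s$. The noise is Gaussian, so Assumption 3.1 fails and the theorems of LCW do not apply, whereas Corollary 3.11 does.

## 5. Conclusion and Discussion

### 5.1. Summary

With backtracking weights, GOP converges almost surely from a fixed neighborhood. The rate is geometric under updating alignment, and the sample cost is minimax under radial alignment. Neither conclusion is possible with the original weights and a deterministic batch schedule.

### 5.2. Future Work

The method needs lower bounds on $\delta$ and on the alignment constant, and in adaptive mode an upper bound on the variance. Its numerical constants are large, and we do not claim that the factor $\eta^{-6}\varepsilon^{-2}$ in Theorem 3.9 is sharp. The net in Corollary 3.11 can be exponentially large in $d$. Reducing these requirements and testing practical constants remain open.

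## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## A. Theory and Proofs

In A.1–A.6 we translate so that $\theta^*=0$. Two elementary facts are used repeatedly. First, for $y\ne0$,
$$\|y+w\|\le\|y\|+\frac{\langle y,w\rangle}{\|y\|}+\frac{\|w\|^2}{2\|y\|}.\tag{1}$$
Second, nonzero vectors satisfy $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\max\{\|v\|,\|w\|\}$. Hence, under Assumption 3.2 and for $\|y\|\le\delta$,
$$\|v-\nabla G(y)\|\le\tfrac c4\max\{\|v\|,\|\nabla G(y)\|\}\quad\Longrightarrow\quad\langle y,v/\|v\|\rangle\ge\tfrac c2\|y\|,\tag{2}$$
provided the maximum is positive. The premise then forces both vectors to be nonzero.

### A.1. Proof of Proposition 3.4

Put $a=\eta L/4$. We claim that
$$E\langle\theta,Z(\theta,\hat g_B(\theta))-\theta\rangle\le-a\|\theta\|\qquad\text{for }\rho\le\|\theta\|\le r.$$
This is immediate under Assumption 3.1. In the second case, Chebyshev's inequality shows that the premise of (2) fails with probability at most $16b(\rho)/(c^2B)\le\eta/8$. The inner product is at most $-\eta L\|\theta\|/2$ when the premise holds, and at most $L\|\theta\|$ always. The claim follows.

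Let $S_n=(n+1)\theta_n$. Then $S_n=S_{n-1}+Z_n$, where $Z_n$ is the boundary point and $\|Z_n\|\le L$. Put $W_n=\|S_n\|-(n+1)\rho$ and $\lambda=a/(32L^2)$. The increments of $W_n$ are bounded by $2L$.

If $\|\theta_{n-1}\|\le r$ and $W_{n-1}\ge2L^2/a$, then (1) bounds the mean increment by $r-a+a/4\le-a/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\lambda(W_n-W_{n-1})}$ is at most $1-\lambda a/8$. If instead $W_{n-1}<2L^2/a$, then $e^{\lambda W_n}\le2$.

Let $\nu$ be the exit time from $\mathcal B(0,r)$ and $w_n=E[e^{\lambda W_n}I\{\nu\ge n\}]$. We have shown that $w_n\le(1-\lambda a/8)w_{n-1}+2$. Therefore
$$w_n\le e^{\lambda(m+1)r/2-\lambda a(n-m)/8}+16/(\lambda a).$$
Summing $P(\nu=n)\le w_ne^{-3\lambda(n+1)r/4}$ over $n>m$ gives the first bound. For $n\ge3m+2$ we have $w_n\le1+16/(\lambda a)$. The second bound then follows from $\|\theta_n\|\le\rho+(W_n)_+/(n+1)$ and $x_+^2\le2e^{\lambda x}/\lambda^2$. ∎

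### A.2. Proof of Proposition 3.5

Here $Z_n\in\{-1,3\}$. With $\Phi$ the standard normal distribution function,
$$E[Z_n\mid\text{past}]=-1+4\Phi(-\sqrt{B_n}\,\theta_{n-1})\ge1-2\sqrt{B_n}\,|\theta_{n-1}|.$$
Suppose $B_n$ is constant. On $\{\theta_n\to0\}$ these conditional means tend to $1$. The martingale strong law then gives $\theta_n=S_n/(n+1)\to1$ almost surely on that event, so the event is null.

For general $B_n$ and large $m$, put $e_m=\max_{m\le n\le2m}E|\theta_n|$. Since $1\le|Z_{m+1}|\le|S_m|+|S_{m+1}|$, we have $e_m\ge1/(5m)$. Summing the display over $m<n\le2m$ gives
$$m-2e_m\sum_{n=m+1}^{2m}\sqrt{B_n}\le E[S_{2m}-S_m]\le5me_m.$$
Hence $m\le7e_m\sum\sqrt{B_n}\le7e_m\sqrt{mN_{2m}}$. Combining the two bounds gives $e_m^3\ge1/(245N_{2m})$.

If $E|\theta_n|=o(N_n^{-1/3})$, then $e_m^3=o(1/N_m)$, and $e_m\ge1/(5m)$ forces $N_m=o(m^3)$. So $N_{2m}\le8N_m$ for infinitely many $m$. This contradicts $e_m^3\ge1/(245N_{2m})$. ∎

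### A.3. Proof of Lemma 3.6

Write $x=x_t$ and $r=r_{k_t}$, so that $r\le r_j$. Let $y_0=x,y_1,\dots$ be the iterates of the epoch.

We have $\|x\|\le R$ because $x\in\mathcal B(x_0,R/2)$. Every step or probe has length at most $\alpha L=\beta r$. So all visited points lie in $\mathcal B(x,4r)\subset\mathcal B(0,\delta)$.

Note that $\beta\le\eta/64$, and put $\mu=\beta\eta r/4=4r/M$. We will show that, with the stated probability, all iterates of the epoch satisfy
$$\|y_i\|\le\max\{\|x\|-i\mu,\;r_j/4\}+r/4.\tag{3}$$

This implies (R1). A completed epoch has $\|y_M\|\ge\|x\|-3r>\|x\|-M\mu+r/4$, so (3) forces $\|y_M\|\le r_j/2$. The projection does not increase the norm, because $0\in\mathcal B(x_0,R/2)$.

Under the premises of (R2), (3) also gives $\|y_i-x\|\le9r/4$. So the epoch is not aborted for moving too far.

**Fixed mode.** No other kind of abort can occur, so it suffices to prove (3). If $\|y_i\|\ge r/8$, then (1) and Assumption 3.1 give
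$$E[\|y_{i+1}\|\mid\text{past}]\le\|y_i\|-\beta\eta r+4\beta^2r\le\|y_i\|-\mu.$$
Let $\zeta_i=\|y_{i+1}\|-E[\|y_{i+1}\|\mid\text{past}]$, with $\zeta_i=0$ after an abort. Each $\zeta_i$ lies in a predictable interval of length $2\beta r$. By the maximal Azuma–Hoeffding inequality, all partial sums are at most $r/8$ in absolute value, except with probability
$$2\exp\big(-1/(128M\beta^2)\big)\le2e^{-16}\le\kappa.$$
On that event, every sum over consecutive indices is at most $r/4$.

If no iterate before $y_i$ has norm below $r/8$, then $\|y_i\|\le\|x\|-i\mu+r/4$. Otherwise, the successor of the last such iterate has norm at most $r/4$, and so $\|y_i\|\le r/2$. This proves (3).

**Adaptive mode.** Put $e=\frac\eta4\max\{\tau/\sqrt{B_t},\gamma(s_j)/2\}$. The epoch draws at most $2M$ batches. By Chebyshev's inequality, all their errors are at most $e$, except with probability
$$\frac{2M\sigma^2}{B_te^2}\le\kappa\min\{1,b_j/B_t\}.$$
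We work on this event. Every step and probe has length in $[\beta r\ell/L,\beta r]\subset[\beta\eta r,\beta r]$.

Suppose an update is made from $y_i$ with $\|y_i\|\ge r_j/8$. Its gradient $v$ has $\|v\|\ge\tau/\sqrt{B_t}$ and was drawn at a point $y'$ within $\beta r$ of $y_i$. Since $\|y'\|\ge s_j$, we have $\|\nabla G(y')\|\ge\gamma(s_j)$. Thus (2) applies at $y'$, and
$$\langle y_i,v/\|v\|\rangle\ge\tfrac c2\|y_i\|-\tfrac32\beta r\ge(\tfrac c2-12\beta)\|y_i\|.$$
If $h$ is the step length, (1) gives
$$\|y_{i+1}\|\le\|y_i\|-h(\tfrac c2-16\beta)\le\|y_i\|-hc/4\le\|y_i\|-\mu.$$
If instead $\|y_i\|<r_j/8$, then $\|y_{i+1}\|\le r_j/4$. Induction gives (3).

Finally, let $j=k_t$ and $B_t\ge b_j$. Then $\tau/\sqrt{B_t}\le\gamma(s_j)/2$, so $e\le\gamma(s_j)/8$. An iterate and its probe are at least $\beta\eta r=2s_j$ apart, so one of them has norm at least $s_j$. A batch gradient drawn there has norm at least $\gamma(s_j)-e\ge\tau/\sqrt{B_t}$. So the gradient test does not abort the epoch, and (R2) holds. ∎

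### A.4. Proof of Lemma 3.7

Call epoch $t$ reliable if it is $k_t$-reliable. There are four cases.

1. *Completed and reliable.* By (R1), $j_{t+1}=k_{t+1}=k_t+1$. So $V_{t+1}\ge V_t+1$.
2. *Completed and not reliable.* Here $\|x_{t+1}\|\le\|x_t\|+3r_{k_t}\le4r_{j_t}$. So $j_{t+1}\ge j_t-2$ and $V_{t+1}\ge V_t-5$.
3. *Aborted with $j_t<k_t$.* Here $j_{t+1}=j_t$ and $V_{t+1}=V_t+1$.
4. *Aborted with $j_t=k_t$.* Here $V_t=k_t$ and $V_{t+1}\ge V_t-1$. If the epoch is reliable, (R2) forces $B_t<b_{k_t}$, which is possible only in adaptive mode. Then $t<t_{k_t}$, so $V_t>f(t)$ and $V_{t+1}\ge f(t)$.

Let $\xi_t=1$ for a reliable epoch and $\xi_t=-5$ otherwise. The four cases give
$$V_{t+1}\ge\min\{V_t+\xi_t,f(t)\},\qquad\text{and}\qquad V_{t+1}\ge V_t+\xi_t\ \text{ if }V_t\le f(t).\tag{4}$$
By Lemma 3.6,
$$E[4^{-\xi_t}\mid\mathcal F_t]\le\tfrac14+2^{10}\kappa=\tfrac38.\tag{5}$$
Since $V_0=0\ge f(-1)$, iterating (4) yields
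$$V_t\ge\min_{0\le s\le t}\Big\{f(s-1)+\sum_{i=s}^{t-1}\xi_i\Big\}.$$
The $b_k$ are nondecreasing, so $t_{k+1}\ge t_k+2$. Hence $f(t)-f(s-1)\le1+(t-s)/2$, and
$$E[4^{-V_t}]\le\sum_{s=0}^t4^{-f(s-1)}(3/8)^{t-s}\le4^{1-f(t)}\sum_{i\ge0}(3/4)^i=16\cdot4^{-f(t)}.\qquad∎$$

### A.5. Proof of Theorem 3.8

Confinement follows from Lemma 3.6. Since $V_t\le j_t\le k_t$, every point of epoch $t$ has norm at most $5R2^{-V_t}$. In fixed mode $f(t)=\lfloor t/2\rfloor$, so Lemma 3.7 gives $E[4^{-V_t}]\le32\cdot2^{-t}$.

Updates with index at least $n$ occur in epochs $t\ge n/M-1$. Therefore
$$E\Big[\sup_{i\ge n}\|\theta_i\|^2\Big]\le800R^2\sum_{t\ge n/M-1}2^{-t}\le3200R^22^{-n/M}.$$
The supremum is nonincreasing in $n$, so it tends to zero almost surely. ∎

### A.6. Proof of Theorem 3.9

Confinement again follows from Lemma 3.6. Let $K$ be the least integer with $5r_K\le\rho$, and put $H=\sum_{k=0}^Kb_k$. Then $s_K/2=4r_K/M\ge2^{-22}\eta^2\rho$. Since $b$ is nonincreasing,
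$$b_k\le\frac{4\tau^2}{\sigma^2}b(s_k)\le\frac{4\tau^2}{\sigma^2\log2}\int_{s_k/2}^{s_k}b(s)\frac{ds}s,\qquad\text{so}\qquad MH\le CT_\rho.\tag{6}$$
Epoch $t$ uses at most $2MB_t$ samples.

**Step 1: cost before $t_K$.** We have $B_t\le\max\{1,2^t4^{-V_t}\}$ and $t\ge2f(t)$. Lemma 3.7 therefore gives $EB_t\le17\cdot2^{t-2f(t)}$. Set $t_{-1}=0$. For $t_{k-1}\le t<t_k$ we have $f(t)=k-1$, so
$$\sum_{t<t_K}EB_t\le17\sum_{k=0}^K2^{t_k-2k+2}\le136H.$$
For $t\ge t_K$, Lemma 3.7 gives $E\|x_t\|^2\le16r_K^2\le\rho^2$. Together with (6), this proves (b).

**Step 2: reaching level $K+1$.** Fix an integer $q\ge0$. Put $t'=t_K+q$ and $\nu=\min\{t\ge t':V_t>K\}$. As in Step 1,
$$\sum_{t_K\le t<t'}EB_t\le17\cdot2^{t'-2K}\le34\cdot2^qb_K.$$
For $t'\le t<\nu$ we have $V_t\le K\le f(t)$ and $B_t\le2^t4^{-V_t}$. By the second part of (4), (5) and Lemma 3.7,
$$\sum_{t\ge t'}E[B_tI\{t<\nu\}]\le\sum_{t\ge t'}16\cdot2^{t-2K}(3/8)^{t-t'}\le128\cdot2^qb_K.$$
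So $\nu<\infty$ almost surely, and the expected number of samples before epoch $\nu$ is at most $600\cdot2^qMH$.

**Step 3: staying there.** Define
$$D_t=3r_{k_t}\,I\{k_t\ge K\text{ and epoch }t\text{ is not }K\text{-reliable}\}.$$
The batch rule ensures $r_{k_t}^2/B_t\le R^22^{-t}$, whatever the value of $k_t$. By Lemma 3.6,
$$E[D_t^2\mid\mathcal F_t]\le9\kappa b_KR^22^{-t}\le9\kappa r_K^22^{t_K-t}.$$
By Minkowski's inequality, $D=\sum_{t\ge t'}D_t$ satisfies $(ED^2)^{1/2}\le11\sqrt\kappa\,r_K2^{-q/2}$. Hence
$$P(D>r_K/2)\le484\kappa2^{-q}\le2^{-q}.$$

On $\{D\le r_K/2\}$, we claim that for all $t\ge\nu$,
$$k_t\ge K\qquad\text{and}\qquad\|x_t\|\le r_K/2+\sum_{\nu\le i<t}D_i\le r_K.$$
This holds at $\nu$ because $k_\nu\ge j_\nu\ge K+1$. Assume it at $t$.

If $k_t=K$, the epoch is $K$-reliable, since otherwise $D_t=3r_K$. As $B_t\ge b_K$, (R2) shows that it is completed. So $k_{t+1}\ge K$ in every case.

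An abort leaves $x_t$ unchanged. A $K$-reliable completion gives $\|x_{t+1}\|\le r_K/2$. Any other completion increases the norm by at most $D_t$. This proves the claim.

On this event, all points visited from epoch $\nu$ on have norm at most $5r_K\le\rho$. Choose $q$ with $2/\varepsilon\le2^q<4/\varepsilon$, and apply Markov's inequality at level $\varepsilon/2$ to the cost in Step 2. With (6), this proves (a).

If $\theta^*$ is the only critical point in the ball, then $T_\rho<\infty$ for all $\rho$. Letting $\varepsilon\to0$ shows that each $N(\rho)$ is almost surely finite, which gives convergence. ∎

### A.7. Proof of Theorem 3.10

**Construction.** The level sets of $G$ will be nested spheres whose centers reveal one digit of $\theta^*$ at each scale.

By a volume argument, the unit ball contains $4^d$ points at mutual distance at least $1/4$. Let $U_1,\dots,U_K$ be independent and uniform on these points, and put $\lambda_k=(\delta/4)32^{-k}$. Take a smooth $\psi$ with values in $[0,1]$ and $|\psi'|\le2$, equal to $1$ on $[0,1/32]$ and to $0$ on $[1,\infty)$. Define
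$$u(s)=\frac14\sum_{k=1}^K\lambda_{k-1}\psi(s/\lambda_{k-1})U_k,\qquad\theta^*=u(0).$$
At each $s$, at most one summand has nonzero derivative, so $\|u'\|\le1/2$. Also $\|\theta^*\|<\delta/10$. If two digit strings first differ at position $k$, their minimizers are at least $2\lambda_k-\frac{16}{31}\lambda_k>\lambda_K$ apart.

Let $s(\theta)$ be the unique $s\ge0$ with $\|\theta-u(s)\|=s$. It is smooth away from $\theta^*$, and equals $\|\theta-\theta^*\|$ on $\mathcal B(\theta^*,\lambda_K)$. With the unit vector $\mathbf n=(\theta-u(s))/s$,
$$\nabla s=\frac{\mathbf n}{1+\langle\mathbf n,u'(s)\rangle},\qquad\|\theta-\theta^*-s\mathbf n\|\le s/2.$$
So $\|\nabla s\|\in[2/3,2]$ and $\|\theta-\theta^*\|\le3s/2$. The angle between $\nabla s$ and $\theta-\theta^*$ is at most $30^\circ$.

Let $h$ be positive, bounded, nondecreasing and constant near $0$. Averaging $h(ys)$ against a smooth density of $y$ supported in $[3/2,2]$ gives a smooth $\tilde h$ with $h(3s/2)\le\tilde h(s)\le h(2s)$. Take a smooth $\chi:(0,\infty)\to(0,1]$ with $\chi(s)=s$ near $0$ and $\chi=1$ on $[1,\infty)$. For $s_*>0$, put
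$$G(\theta)=\frac32\int_0^{s(\theta)}\chi(y/s_*)\,\tilde h(y)\,dy.$$
This function is quadratic near $\theta^*$ and smooth everywhere. It has no other critical point, and it is radially aligned with $c=1/2$. Moreover,
$$\chi(s(\theta)/s_*)\,h(\|\theta-\theta^*\|)\le\|\nabla G(\theta)\|\le3h(2s(\theta)).\tag{7}$$

**Part (a).** Take $\delta=1$ and $s_*=\rho_0/2$, and let $K$ be the least positive integer with $2\lambda_{K-1}\le\rho$. Set
$$h(s)=\sigma\,\bar b\big(\min\{\max\{s,\rho\},1\}\big)^{-1/2},\qquad g(\theta,X)=G(\theta)+\langle X,\theta\rangle,\quad X\sim\mathcal N(0,\sigma^2I_d/d).$$
By (7), every such problem belongs to the class. Since $2^{-12}\rho<\lambda_K/2$, the output identifies all digits with probability at least $3/4$.

Let $Y$ be the transcript, including the method's internal randomness, and let $\vartheta_1,\dots,\vartheta_N$ be the queries. Write $\mathcal I_k$ for the mutual information between $(U_k,\dots,U_K)$ and $Y$ given $U_1,\dots,U_{k-1}$. Fano's inequality gives
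$$\mathcal I_k\ge\tfrac34(K-k+1)\log4^d-\log2\ge\tfrac12d(K-k+1)\log2.\tag{8}$$

Let $A_k=\{\theta:s(\theta)<\lambda_{k-1}\}$. Both $A_k$ and the values of $\nabla G$ outside $A_k$ depend only on $U_1,\dots,U_{k-1}$. Consider the oracle with the same noise whose mean is $\nabla G$ outside $A_k$ and zero inside. Then $\mathcal I_k$ is at most the mean relative entropy of the law of $Y$ with respect to its law under that oracle. By the chain rule,
$$\mathcal I_k\le\frac d{2\sigma^2}\sum_{n=1}^NE\big[\|\nabla G(\vartheta_n)\|^2I\{\vartheta_n\in A_k\}\big].\tag{9}$$

Put $w_0=0$ and $w_k=\sigma^2/h(2\lambda_{k-1})^2$, which is a nondecreasing sequence. The sets $A_k$ are nested, and $\|\nabla G\|^2\le9\sigma^2/w_k$ on $A_k$ by (7). Hence, for every $\theta$,
$$\sum_{k=1}^K(w_k-w_{k-1})\|\nabla G(\theta)\|^2I\{\theta\in A_k\}\le9\sigma^2.$$
Multiplying (8) and (9) by $w_k-w_{k-1}$ and summing over $k$ gives $(\log2)\sum_kw_k\le9N$.

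The intervals $[2\lambda_{k-1},64\lambda_{k-1}]$, $1\le k\le K$, cover $[\rho,1]$. On the part of $[\rho,1]$ inside the $k$-th interval, $\bar b\le w_k$. Therefore
$$\int_\rho^1\bar b(s)\frac{ds}s\le5(\log2)\sum_kw_k\le45N.$$

**Part (b).** Take $\delta=\eta$, $h\equiv6\eta$ and $s_*=\lambda_K/2$. Set
$$g(\theta,X)=G(\theta)+X\int_0^\theta\chi(s(y)/s_*)^2\,dy,\qquad X\sim\mathcal N(0,1).$$
By (7), a stochastic gradient at $\theta\ne\theta^*$ has the correct sign with probability at least $\Phi(6\eta)\ge\frac12+2\eta$. Since $Z=\pm2$, the mean displacement toward $\theta^*$ on $\mathcal B(\theta^*,\delta)$ is at least $8\eta-|\theta|\ge4\eta=\eta L$. So Assumption 3.1 holds.

Suppose that $|\hat\theta-\theta^*|<\lambda_K/2$ with probability at least $3/4$, averaged over the digits. Run the method with the same randomness on the oracle $G'(\theta)+X$. The two runs make the same queries up to and including the first one within $\lambda_K/2$ of $\theta^*$. If there is no such query, they return the same output.

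So, in the second run, the queries and the output determine a list of at most $N+1$ digit strings that contains the true one with probability at least $3/4$. The list form of Fano's inequality, together with $|G'|\le18\eta$, gives
$$\tfrac34\log\frac{4^K}{N+1}-\log2\le162\eta^2N.$$
This fails for $K=\lceil C'(\eta^2N+\log(2N))\rceil$ with a large absolute constant $C'$. For that $K$, some digit string therefore has
$$E|\hat\theta-\theta^*|^2\ge\lambda_K^2/16=\eta^22^{-8-10K},$$
which is the claim. ∎

### A.8. Proof of Corollary 3.11

By compactness, $G$ exceeds its minimum by a fixed margin on the set of points at distance at least $R/2$ from all global minimizers. So, for a sufficiently fine net, every minimizer of $G$ over $\mathcal X$ lies within $R/2$ of a global minimizer.

For each $z$, the screening draws are i.i.d. with mean $G(z)-G(z_0)$ and finite variance. By the law of the iterated logarithm, almost surely all the errors of $\hat G_j$ are eventually below $j^{-1/3}/2$. Eventually $2j^{-1/3}$ is also smaller than every positive gap between values of $G$ on $\mathcal X$.

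From then on, an incumbent that does not minimize $G$ over $\mathcal X$ is replaced by one that does, and one that does is never replaced. Hence there are finitely many restarts.

The restarts depend only on the screening draws, which are independent of the samples given to Algorithm 1. Conditionally on those draws, the last run is an ordinary run started within $R/2$ of a global minimizer. So Theorem 3.8 or 3.9 applies.

That run receives half of the samples in every round. We may therefore take $W$ to be the cost of all rounds up to its start, plus one further round. ∎
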